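# Why Gradients Are Low-Rank, and When They Stop Being So

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank training methods such as GaLore assume that weight gradients concentrate in a small subspace that moves slowly. We prove this for wide nonlinear networks, with no assumption on the labels, the loss or the batch, and we locate where it fails. We give an exact formula for the largest stable rank that the gradient of a wide layer can have on any dataset. In a ReLU network it is at most $2\pi^2-1$ for every hidden-to-hidden layer, and $1+O(1/l)$ at depth $l$. One fixed direction certifies the bound for all gradients at once, so rank-one GaLore has the convergence rate of full-rank gradient descent up to an absolute constant. The effect survives finite width and feature learning. In a feed-forward block of width $m$, trained for any length of time by any noisy optimizer of bounded speed, every gradient either has stable rank $m^{o(1)}$ or has squared norm at most $m^{-1+o(1)}$ relative to the residual. This exponent is sharp. Beyond it, training can raise the stable rank from $O(1)$ to order $m$.

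## 1 Introduction

GaLore (Zhao et al., 2024) saves optimizer memory by projecting each gradient matrix onto a few singular directions and reusing them for many steps. Its premise is that gradients are nearly low-rank and that their leading subspace changes slowly.

The theory offered for this premise freezes the coefficients in the gradient form $G=\frac1N\sum_i(A_i-B_iWC_i)$. It bounds the limiting stable rank by that of the initial gradient's projection onto the bottom eigenspace of $\frac1N\sum_iC_i\otimes B_i$. For large batches this eigenspace is left undetermined. In the case treated explicitly, where the $B_i$ have full rank and the activations do not span their space, the projection is zero and the bound is undefined. Slow change is not addressed.

The difficulty is cancellation. Activations have a large common component, which gives a *generic* gradient a large singular value. But training removes the parts of the residual that are easy to fit, so the residual soon stops being generic. For random-feature regression, Davis and Drusvyatskiy (2025) show that the gradient spectrum spreads out after a short burn-in.

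**Our approach.** We bound the rank for all residuals simultaneously. In a layer followed by a suitable nonlinearity, a residual cannot cancel the gradient along the mean activation without cancelling the whole gradient. This leads to four results.

1. The worst-case stable rank of a wide layer is an explicit ratio of Taylor coefficients (Theorem 3.2).
2. In wide ReLU networks this ratio is bounded by an absolute constant, stale projections stay accurate in deep layers, and rank-one GaLore converges at the full-rank rate (Section 3.3).
3. At finite width $m$ and under feature learning, the stable rank is $m^{o(1)}$ until the gradient reaches a floor of order $1/m$ (Theorems 4.2 and 4.3).
4. Below that floor, the rank can grow during training, even in the constant-coefficient model of Zhao et al. (Theorem 4.4).

## 2 Related Works

**Low-rank gradient.** Ba et al. (2022) show that the first gradient of a two-layer network is nearly rank one, and Sonthalia et al. (2025) treat spiked data. Baker et al. (2024) bound the rank through architectural bottlenecks. Xu et al. (2026) obtain low-rank dynamics from small initialization. Davis and Drusvyatskiy (2025) prove that the mean of a ReLU layer gives its *activations* bounded stable rank. We use the same mean direction, but bound *gradients*, uniformly over residuals. To our knowledge, no earlier bound is uniform over data, residuals and dimension.

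**Kernels of wide networks.** We use the kernels of Cho and Saul (2009), Daniely et al. (2016) and Jacot et al. (2018). Chen and Xu (2021) compare kernels through their Taylor coefficients. They and Bietti and Bach (2021) show that deep and shallow ReLU tangent kernels have essentially the same function space. We use coefficient comparison to control singular values, and prove that it gives the exact worst case.

**Low-rank training.** He et al. (2024) show that GaLore can fail under general gradient noise. Thomas (2026) questions whether its projection subspace is identifiable. Our fixed direction lies on the input side, and training along it resembles training only the biases (Ben Zaken et al., 2022).

**Techniques.** Section 4 combines Maurey's sampling argument, as used for restricted isometries (Rudelson and Vershynin, 2008; Haviv and Regev, 2016), with adaptive composition of Gaussian shifts (Mironov, 2017). Theorem 4.3 also uses the standard mean-field coupling (Mei et al., 2019).

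## 3 Low-Rank Property of Wide Layers

### 3.1 Background

The stable rank of a nonzero matrix is $\mathrm{sr}(G)=\|G\|_F^2/\|G\|_2^2$. If $\|G\|_F^2\le\rho\|Ge\|^2$ for a unit vector $e$, then $\mathrm{sr}(G)\le\rho$.

Consider a network with $K$ outputs and unit inputs $x_1,\dots,x_N$, and put $u_{ij}=\langle x_i,x_j\rangle$. The gradient of one weight matrix is
$$G=\sum_{i=1}^N\sum_{c=1}^K r_{ic}\,\delta_{ic}f_i^\top .$$
Here $f_i$ is the input to the layer, and $\delta_{ic}$ is the derivative of output $c$ with respect to its preactivation. The *residual* $r_i\in\mathbb R^K$ is the derivative of the loss with respect to the output on $x_i$. Letting $r$ be arbitrary covers every loss, labeling and minibatch.

**Definition 3.1 (Type of a layer).** Let $D$ and $F$ be nonzero power series with nonnegative, summable coefficients. A layer has *type* $(D,F)$ if
$$\langle f_i,f_j\rangle=F(u_{ij}),\qquad\langle\delta_{ic},\delta_{jc'}\rangle=\mathbf 1_{c=c'}D(u_{ij}).$$

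Layers of Gaussian fully connected networks have such a type in the wide limit. We write $P\preceq Q$ if every coefficient of $Q-P$ is nonnegative.

### 3.2 The Worst-Case Rank

Define
$$\rho(D,F)=\inf\{\rho:\ DF\preceq\rho\,F(0)\,D\}\in[1,\infty].$$

**Theorem 3.2 (Exact worst-case rank).** *Consider a layer of type $(D,F)$, and let $\rho=\rho(D,F)$.*

*(a) If $\rho<\infty$, every dataset has a unit vector $e$, depending only on the $f_i$, such that $\|G\|_F^2\le\rho\|Ge\|^2$ for all residuals.*

*(b) For each fixed $k\ge1$,*
$$\sup\ \frac{\|G\|_F^2}{s_1(G)^2+\dots+s_k(G)^2}=\rho,$$
*where the $s_i$ are singular values and the supremum is over input dimensions, datasets, $K$ and residuals. In particular, $\sup\mathrm{sr}(G)=\rho$.*

The ReLU kernel is $\kappa(u)=\frac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$, with derivative $\kappa'(u)=1-\frac1\pi\arccos u$. A ReLU layer whose bias carries a fraction $p$ of the preactivation variance has $F=p+(1-p)u$ and $D=\kappa'\circ F$.

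**Corollary 3.3 (Finite and infinite cases).**

*(a) For this ReLU layer with $p=\cos\theta\in(0,1)$, the worst-case stable rank is*
$$\rho_{\mathrm{ReLU}}(p)=1+\max\{(\pi-\theta)\tan\theta,\ 2\tan^2\theta\}.$$

*(b) For any type with $F$ nonconstant, $\rho(D,F)=\infty$ if $F(0)=0$ or if $D$ is an entire function.*

**Remarks.** For $p=1/2$, the worst case over all datasets is exactly $7$.

Part (b) shows that two ingredients are necessary: a mean component in the layer's input, and a singularity in the backward kernel. The rank is unbounded for the output layer, for a first layer without bias, and for linear and polynomial networks. Zhao et al. count these last two among their reversible networks, so reversibility alone does not give low rank.

### 3.3 Deep ReLU Networks

Consider the bias-free network
$$f_0=x,\qquad h_l=W_lf_{l-1},\qquad f_l=\sqrt{2/m}\,\max(h_l,0)\quad(1\le l\le L),$$
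with hidden width $m$ and output $W_{L+1}f_L$. All weights start as independent $N(0,1)$ variables. Let $G_l$ be the gradient of $W_l$, and let $\bar e=\mathbf 1/\sqrt m$.

**Theorem 3.4 (One direction serves every gradient).** *Fix pairwise non-parallel unit inputs, $L$, $K$ and $B,\varepsilon>0$. With probability tending to one as $m\to\infty$, there are unit vectors $e_l$, determined at initialization, such that*
$$\|G_l\|_F^2\le(2\pi^2-1+\varepsilon)\|G_l\bar e\|^2,\qquad\|G_l\|_F^2\le(1+C/l)\|G_le_l\|^2 .$$
*These hold simultaneously for all $2\le l\le L$, all residuals, and all weights within Frobenius distance $B$ of the initialization. The constant $C$ is absolute.*

The second bound does not follow merely from activations aligning with depth. The output layer receives the most aligned activations of all, yet it has $\rho=\infty$.

**Corollary 3.5 (Stale projections).** *On the same event, let $v$ be a top right singular vector of any nonzero gradient of layer $l$. Every other gradient of that layer satisfies $\|G_l-G_lvv^\top\|_F^2\le(4C/l)\|G_l\|_F^2$.*

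Now train $W_2,\dots,W_L$ on the squared loss $\mathcal L=\frac12\|r\|^2$ with arbitrary fixed labels. Let $\lambda_{\min}>0$ and $\lambda_{\max}$ be the extreme eigenvalues of the limiting tangent kernel of these layers.

**Theorem 3.6 (Convergence of rank-one GaLore).** *Fix $\eta\le1/\lambda_{\max}$ and update $W_l\leftarrow W_l-\eta\tilde G_l$. Here $\tilde G_l$ is either $G_l\bar e\bar e^\top$ or a truncated SVD of $G_l$ of any rank $k\ge1$. With probability tending to one as $m\to\infty$,*
$$\mathcal L_t\le(1-\eta\lambda_{\min}/20)^t\,\mathcal L_0\qquad\text{for all }t.$$

Full-rank gradient descent has worst-case factor $(1-\eta\lambda_{\min})^2$ per step in the same limit. Thus $m$ trainable numbers per layer give the same iteration bound as $m^2$, up to an absolute constant.

## 4 Finite Width and Feature Learning

Section 3.3 fixes the dataset while the width grows, and the features barely move. We now remove both restrictions for a feed-forward block.

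### 4.1 Setting

The block maps $z\mapsto m^{-1/2}\sum_{j=1}^m a_j\sigma(\langle w_j,z\rangle)$, with $a_j\in\mathbb R^K$, and may sit inside a larger network. The gradient of its first matrix has rows
$$G_j=m^{-1/2}\sum_i\langle a_j,r_i\rangle\,\sigma'(\langle w_j,z_i\rangle)\,z_i,\tag{1}$$
where $r_i$ is the signal backpropagated to the block's output. Any other output scaling can be absorbed into $r$. Put $\|r\|_1=\sum_{i,c}|r_{ic}|$. If the block produces a scalar prediction under the averaged squared loss, then $\|r\|_1^2\le2\mathcal L$.

**Inputs.** Inputs come from a finite set $\mathcal Z$ of unit vectors, fixed in advance. For some unit vector $e$, some $p\in(0,1)$ and some $\omega\le1$, they satisfy
$$|\langle z,e\rangle/\sqrt p-1|\le\omega .$$
Normalized inputs with a bias coordinate have $\omega=0$.

**Definition 4.1 (Admissible activation).** Let $\alpha_n$ be the squared $n$th orthonormal Hermite coefficient of $\sigma'$. We call $\sigma$ *admissible* if $\sigma'$ is bounded and, for some $A$, we have $\alpha_n\le A(\alpha_{n+1}+\alpha_{n+2})$ for all $n$.

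ReLU and GELU are admissible (Appendix A.3).

**Training.** The neurons $\zeta_j=(w_j,a_j)$ start as independent standard Gaussians and follow
$$\zeta_{j,t+1}=\sqrt{1-\tau_t^2}\;\zeta_{j,t}+\Delta_{j,t}+\tau_t\xi_{j,t}.\tag{2}$$
The three terms are weight decay, the optimizer's update, and fresh standard Gaussian noise. The schedule $\tau_t\in(0,1]$ is deterministic. The update may depend arbitrarily on the past, subject to one of two speed limits for every $j$:
$$\text{(i)}\ \ \sum_t\|\Delta_{j,t}\|^2/\tau_t^2\le R^2,\qquad\text{or}\qquad\text{(ii)}\ \ \|\Delta_{j,t}\|\le R\tau_t^2\ \text{ for all }t.$$
Preactivations start with unit variance, and the optimizer can shift them by order $R$. Constant $R$ therefore allows feature learning. Limit (ii) allows unlimited training time.

### 4.2 A Gradient Is Low-Rank or Small

**Theorem 4.2 (Any noisy optimizer).** *Let $\sigma$ be admissible and $m\ge2$. Fix a step $T$ and $\delta\in(0,1)$, and put $\ell=\log(mK/\delta)$. With probability at least $1-\delta$, the weights at step $T$ satisfy*
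$$\|G\|_F^2\le\Lambda\left(\|Ge\|^2+\Big(\omega^2+\frac{\ell^4\log(2|\mathcal Z|)}{m}\Big)\|r\|_1^2\right)\tag{3}$$
*for every batch from $\mathcal Z$ and every residual. Here*
$$\Lambda=\exp\big(C(1+R^2+R\sqrt{\log m})\big),$$
*and $C$ depends only on $\sigma$ and $p$.*

**Remarks.** Take $\omega=0$ and constant $R$, with $K$, $|\mathcal Z|$ and $1/\delta$ polynomial in $m$. Then every gradient satisfies
$$\mathrm{sr}(G)\le m^{o(1)}\qquad\text{or}\qquad\|G\|_F^2\le m^{-1+o(1)}\|r\|_1^2 .$$
The bound does not involve $T$ or the input dimension, and the dataset can be far larger than the width.

**Transformers.** For a feed-forward block with normalized inputs and biases, take $\mathcal Z$ to consist of all normalized finite-precision hidden states. Then (3) holds however the other layers are trained, attention included. Since $\log|\mathcal Z|$ is now proportional to the model dimension, this is informative only when the block is much wider than the model.

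Injected noise is not needed for ordinary training over a bounded time.

**Theorem 4.3 (Plain gradient flow).** *Let $\sigma\in C^2$ be admissible with $\sigma''$ bounded. Consider $y(z)=\frac1m\sum_ja_j\sigma(\langle w_j,z\rangle)$, with fixed independent uniform signs $a_j$ and standard Gaussian initial $w_j$. Run $\dot w_j=-m\nabla_{w_j}\mathcal L$ on the averaged squared loss, with unit training inputs and labels in $[-1,1]$. At any fixed time $t$, the conclusion of Theorem 4.2 holds with $R=t$ and with $\ell^4$ replaced by $\ell^4/\delta$.*

### 4.3 The Gradient Can Become High-Rank

Take a ReLU block with $K=1$ and standard Gaussian weights. Let $z_i=(x_i,1)/\sqrt2$, with the $x_i$ independent and uniform on the unit sphere of $\mathbb R^m$. Freeze the backward vectors
$$\psi_i=m^{-1/2}\big(a_j\mathbf 1[\langle w_j,z_i\rangle>0]\big)_{j\le m}.$$
Run gradient flow on $\mathcal L(W)=\frac1{2N}\sum_i(\psi_i^\top Wz_i-y_i)^2$, with labels chosen so that the initial errors are independent $N(0,1)$ variables. This is the constant-coefficient model of Zhao et al., with $B_i=\psi_i\psi_i^\top$ and $C_i=z_iz_i^\top$.

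**Theorem 4.4 (Training raises the rank).** *There are absolute constants $c,C>0$ such that, if $Cm\le N\le m^2$, the following holds with probability at least $0.9$. Initially $\mathrm{sr}(G_0)\le C$. At time $t=N$,*
$$\mathrm{sr}(G_t)\ge cN/m\qquad\text{and}\qquad\|G_t\|_F^2\ge c\,\mathcal L_t/N .$$

Taking $N=m^{1+\varepsilon}$ shows that the exponent of the $1/m$ floor in (3) cannot be improved. Taking $N=m^2$ gives stable rank of order $m$.

## 5 Conclusion

The gradient of a wide hidden ReLU layer has bounded stable rank, and a single fixed direction accounts for it. The cause is the combination of a mean activation with a singular backward kernel. At width $m$, the guarantee lasts until the squared gradient norm falls to about $1/m$ of the loss. After that, training can make the gradient high-rank.

Three problems remain open: (1) extending the feature-learning results to inner layers whose input, output and hidden widths are comparable; (2) removing the injected noise over unbounded time; and (3) treating the attention matrices themselves.

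## References

- Ba, Erdogdu, Suzuki, Wang, Wu, Yang (2022). High-dimensional asymptotics of feature learning. NeurIPS.
- Baker, Pearlmutter, Miller, Calhoun, Plis (2024). Low-rank learning by design. Preprint.
- Ben Zaken, Ravfogel, Goldberg (2022). BitFit. ACL.
- Bietti, Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. ICLR.
- Chen, Xu (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR.
- Cho, Saul (2009). Kernel methods for deep learning. NeurIPS.
- Daniely, Frostig, Singer (2016). Toward deeper understanding of neural networks. NeurIPS.
- Davis, Drusvyatskiy (2025). When do spectral gradient updates help in deep learning? arXiv:2512.04299.
- Haviv, Regev (2016). The restricted isometry property of subsampled Fourier matrices. SODA.
- He, Li, Hu, Chen, Yuan (2024). Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289.
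- Jacot, Gabriel, Hongler (2018). Neural tangent kernel. NeurIPS.
- Mei, Misiakiewicz, Montanari (2019). Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. COLT.
- Mironov (2017). Rényi differential privacy. CSF.
- Rudelson, Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. CPAM.
- Sonthalia, Murray, Montúfar (2025). Low rank gradients and where to find them. Preprint.
- Thomas (2026). No subspace to track. arXiv:2607.05872.
- Xu, Yaras, Asato, Qu, Balzano (2026). Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208.
- Yang (2020). Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
- Zhao, Zhang, Chen, Wang, Anandkumar, Tian (2024). GaLore: memory-efficient LLM training by gradient low-rank projection. ICML.

## Appendix A: Proofs

Constants $c$ and $C$ may change from line to line.

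### A.1 The Worst-Case Rank

**Proof of Theorem 3.2(a).** Write $[u^n]P$ for the $n$th coefficient of $P$, and put
$$t_n=\sum_{i,j}\langle r_i,r_j\rangle u_{ij}^n=\Big\|\sum_ir_i\otimes x_i^{\otimes n}\Big\|^2\ge0 .$$
Then $\|G\|_F^2=\sum_nt_n[u^n](DF)$.

The Gram matrix of the $f_i$ dominates $F(0)\mathbf 1\mathbf 1^\top$. Hence $\sum c_if_i\mapsto\sqrt{F(0)}\sum c_i$ is a well-defined linear functional of norm at most one. Let $e'$ represent it. Then
$$\|Ge'\|^2=F(0)\sum_nt_n[u^n]D .$$
Compare the two sums term by term, and take $e=e'/\|e'\|$. ∎

**Proof of Theorem 3.2(b).** Part (a) gives the upper bound. For the lower bound, fix $n$ with $[u^n](DF)>0$.

*Isolating one degree.* For $0\le j\le n$ and small $h>0$, put
$$b_j=jh,\qquad c_j=\frac{(-1)^{n-j}}{n!\,h^n}\binom nj .$$
The moments $\mu_q=\sum_jc_jb_j^q$ vanish for $q<n$, equal $1$ for $q=n$, and are $O_n(h)$ uniformly in $q>n$.

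Choose orthonormal vectors $v$ and $v_{j,a}$ for $1\le a\le M$. Use the inputs $b_jv+\sqrt{1-b_j^2}\,v_{j,a}$, with scalar residuals $c_j/M$. Then
$$t_q=\mu_q^2+\frac1M\sum_jc_j^2(1-b_j^{2q}).$$
Letting $M\to\infty$ and then $h\to0$ gives $t_q\to\mathbf 1_{q=n}$ uniformly in $q$.

The singular values of $G$ depend only on the two Gram matrices and the residual. So we may write $f_i=\sqrt{F(0)}\,e+f_i^\perp$, with $f_i^\perp\perp e$ and $\langle f_i^\perp,f_j^\perp\rangle=F(u_{ij})-F(0)$. The resulting gradient $G^{(1)}$ satisfies
$$\|G^{(1)}\|_F^2\to[u^n](DF),\qquad\|G^{(1)}e\|^2\to F(0)[u^n]D .$$

*Spreading the remainder.* Place $K$ copies of this dataset in orthogonal input subspaces, and let copy $c$ use output $c$. Across copies, the backward vectors are orthogonal, and so are the $f_i^\perp$. Hence $\|G\|_F^2=K\|G^{(1)}\|_F^2$ and $\|Ge\|^2=K\|G^{(1)}e\|^2$. Also $G-Gee^\top$ is a direct sum of $K$ identical blocks. Therefore
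$$\Big(\sum_{i\le k}s_i(G)^2\Big)^{1/2}\le\sqrt K\,\|G^{(1)}e\|+\sqrt k\,\|G^{(1)}\|_F .$$
Letting $K\to\infty$ shows that the supremum is at least $\|G^{(1)}\|_F^2/\|G^{(1)}e\|^2$. So it is at least $[u^n](DF)/(F(0)[u^n]D)$, read as $\infty$ if the denominator vanishes. The supremum of these ratios over $n$ is $\rho$. ∎

**Proof of Corollary 3.3.** (a) Let $k_n$ be the Taylor coefficients of $\kappa'$ at $p$, so that $[u^n]D=(1-p)^nk_n$. The coefficient ratio equals $1$ for $n=0$, and for $n\ge1$ it is
$$\frac{[u^n](DF)}{p\,[u^n]D}=1+\frac{k_{n-1}}{p\,k_n}.$$
Since $k_0=(\pi-\theta)/\pi$ and $k_1=1/(\pi\sin\theta)$, the last fraction equals $(\pi-\theta)\tan\theta$ at $n=1$.

Let $y_j>0$ be the Taylor coefficients of $y=(1-u^2)^{-1/2}$ at $p$. Then $k_n=y_{n-1}/(\pi n)$ for $n\ge1$. The equation $(1-u^2)y'=uy$ gives
$$(1-p^2)(j+1)y_{j+1}=(2j+1)p\,y_j+j\,y_{j-1}.$$
Dropping the last term yields, for $n\ge2$,
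$$\frac{k_{n-1}}{p\,k_n}\le\frac n{2n-3}\tan^2\theta\le2\tan^2\theta,$$
with equality at $n=2$.

(b) The case $F(0)=0$ is immediate. Otherwise choose $j\ge1$ with $[u^j]F>0$. If $\rho$ is finite, there is $c>0$ with $[u^{n+j}]D\ge c\,[u^n]D$ for all $n$. Then $D$ has a finite radius of convergence. ∎

### A.2 Deep ReLU Networks

Put $F_l=\kappa^{\circ(l-1)}$ and $D_l=\prod_{j=l}^L\kappa'\circ F_j$, with $D_{L+1}=1$. Backpropagation reads
$$b_{l,c}=W_{l+1}^\top\delta_{l+1,c},\qquad\delta_{l,c}=\sqrt{2/m}\;\mathbf 1[h_l>0]\odot b_{l,c},$$
where $\delta_{L+1,c}$ is the $c$th basis vector.

We use the following case of the master theorem of Yang (2020). At initialization, coordinate averages of any polynomially bounded function of $(h_l(x_i),b_{l,c}(x_i))_{i,c}$ converge to the corresponding centered Gaussian expectation. In the limit, $h_l$ and $b_l$ are independent, with covariances $F_l(u_{ij})$ and $\mathbf 1_{c=c'}D_{l+1}(u_{ij})$. Consequently layer $l$ has limiting type $(D_l,F_l)$, and $\langle f_{l-1}(x_i),\bar e\rangle\to\pi^{-1/2}$ for $l\ge2$.

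**Stability.** All $f_l(x_i)$ and $\delta_{l,c}(x_i)$ change by $o(1)$ in probability, uniformly on the ball of radius $B$. Indeed, the initial matrices have spectral norm $O(\sqrt m)$. By induction on $l$, the vector $h_l$ changes by $O(1)$ in Euclidean norm, and $f_l$ by $O(m^{-1/2})$.

A coordinate of $h_l$ changes sign only if it starts within $\epsilon$ of zero or moves by more than $\epsilon$. Such coordinates form a fraction $O(\epsilon)+o(1)$, for every $\epsilon>0$. The entries of $b_{l,c}$ have bounded empirical fourth moment, so these coordinates carry $o(m)$ of $\|b_{l,c}\|^2$. The change in $\delta_{l,c}$ is thus at most $o(1)$ plus $O(1)$ times the change in $\delta_{l+1,c}$. Backward induction proves the claim.

**Proof of Theorem 3.4.** Let $0<p\le F_l(0)$. Write $F_l=p+(1-p)\tilde F$, where $\tilde F$ has nonnegative coefficients summing to one. The order $\preceq$ is preserved by substituting $\tilde F$, and by multiplying by a series with nonnegative coefficients. So Corollary 3.3(a) gives
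$$D_lF_l\preceq\rho_{\mathrm{ReLU}}(p)\,p\,D_l.\tag{4}$$

Suppose a bounded vector $e'$ satisfies $\langle f_{l-1}(x_i),e'\rangle\to\sqrt p$ for all $i$. Then $\|G_l\|_F^2$ and $\|G_le'\|^2$ are quadratic forms in $r$. Their matrices converge, uniformly on the ball, to $[(D_lF_l)(u_{ij})]\otimes I$ and $p[D_l(u_{ij})]\otimes I$.

The second limit is positive definite, because $D_l$ has infinitely many positive coefficients and $[u_{ij}^n]\to I$. By (4),
$$\|G_l\|_F^2\le(\rho_{\mathrm{ReLU}}(p)+o(1))\|G_le'\|^2\qquad\text{for all }r.$$

For the first bound, take $e'=\bar e$ and $p=1/\pi\le F_l(0)$. Then $\rho_{\mathrm{ReLU}}(p)=2\pi^2-1$.

For the second, take $p=F_l(0)=\cos\theta_l$. The matrix $\Phi=[F_l(u_{ij})]$ is also positive definite. Let $e'=\sum_ic_if_{l-1}(x_i)$ at initialization, with $c=\sqrt p\,\Phi^{-1}\mathbf 1$. It has the required inner products. Since $\Phi-p\mathbf 1\mathbf 1^\top$ is positive semidefinite, $\|e'\|^2\to p\,\mathbf 1^\top\Phi^{-1}\mathbf 1\le1$. Normalize $e'$ to obtain $e_l$.

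It remains to bound $\theta_l$. We have
$$\theta_l(\theta_l-\theta_{l+1})\ge\cos\theta_{l+1}-\cos\theta_l=\frac1\pi\int_0^{\theta_l}s\sin s\,ds\ge\frac{2\theta_l^3}{3\pi^2}.$$
Thus $1/\theta_{l+1}\ge1/\theta_l+2/(3\pi^2)$, which gives $\theta_l\le15/l$. Since $\cos\theta_l\ge1/\pi$, it follows that $\rho_{\mathrm{ReLU}}(\cos\theta_l)=1+O(1/l)$. ∎

**Proof of Corollary 3.5.** Put $\epsilon=C/l$ and $P=I-e_le_l^\top$. Every gradient satisfies $\|GP\|_F\le\sqrt\epsilon\,\|Ge_l\|$. If $v$ is a top right singular vector of $G'$, then
$$\|G'\|_2\|Pv\|\le\|G'P\|_2\le\sqrt\epsilon\,\|G'\|_2 .$$
So the angle between $v$ and $e_l$ has sine at most $\sqrt\epsilon$. Hence
$$\|G(I-vv^\top)\|_F\le\sqrt\epsilon\,\|Ge_l\|+\|GP\|_F\le2\sqrt\epsilon\,\|G\|_F.\qquad∎$$

**Proof of Theorem 3.6.** Stack the trained layers, and let $J_0$ be the initial Jacobian of the outputs. On any fixed ball, the backpropagated Jacobian is $J_0+o(1)$ by stability, and it is the true Jacobian almost everywhere. So the output map minus $J_0W$ is $o(1)$-Lipschitz there.

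For either choice of $\tilde G$, Theorem 3.4 gives
$$\langle G,\tilde G\rangle=\|\tilde G\|_F^2\ge\|G\|_F^2/19\ge(2\lambda_{\min}/19-o(1))\mathcal L .$$
In particular $\|r\|=O(\|\tilde G\|_F)$. A step inside the ball therefore changes the loss by at most
$$-\eta\big(1-\eta\lambda_{\max}/2-o(1)\big)\|\tilde G\|_F^2\le-\eta\lambda_{\min}\mathcal L/20 .$$

Step $t$ has length at most $\eta\sqrt{2(\lambda_{\max}+1)\mathcal L_t}$. These lengths sum to $O(\sqrt{\mathcal L_0})$, with a constant independent of $m$. Since $\mathcal L_0$ is bounded in probability, a large fixed $B$ exceeds this sum with probability arbitrarily close to one. By induction, the iterates never leave the ball. ∎

### A.3 The Gaussian Inequality

**Admissibility.** For both ReLU and GELU, $\alpha_1>0$ and $\alpha_n=0$ for even $n\ge2$. For ReLU and odd $n$, the arcsine series gives $\alpha_n/\alpha_{n+2}=(n+1)(n+2)/n^2\le6$.

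For GELU, let $\varphi$ be the $N(0,2)$ density. Gaussian integration by parts gives, for odd $n$,
$$\alpha_n=\frac{\big(\varphi^{(n-1)}(0)-\varphi^{(n+1)}(0)\big)^2}{n!},\qquad\varphi^{(n+1)}(0)=-\frac n2\varphi^{(n-1)}(0).$$
Hence $\alpha_n/\alpha_{n+2}\le4(n+1)(n+2)/n^2\le24$.

**Lemma A.1.** *Let $\sigma$ be admissible and $w$ standard Gaussian. Let $a$ be independent of $w$, with i.i.d. centered coordinates of variance $v\le1$. For inputs in $\mathcal Z$, put $g=\sum_i\langle a,r_i\rangle\sigma'(\langle w,z_i\rangle)z_i$. Then*
$$\mathbb E\|g\|^2\le C\big(\mathbb E\langle g,e\rangle^2+\omega^2\|r\|_1^2\big).$$

*Proof.* Put $T_n=\sum_ir_i\otimes z_i^{\otimes n}$ and $S_n=\sum_i\langle z_i,e\rangle\,r_i\otimes z_i^{\otimes n}$. The Hermite expansion gives
$$\mathbb E\|g\|^2=v\sum_n\alpha_n\|T_{n+1}\|^2,\qquad\mathbb E\langle g,e\rangle^2=v\sum_n\alpha_n\|S_n\|^2 .$$
The tensor $T_{n+1}$ is within $\omega\|r\|_1$ of $S_{n+1}/\sqrt p$. It is also within $3\omega\|r\|_1$ of the contraction of $S_{n+2}/p$ with $e$. Admissibility now gives
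$$\alpha_n\|T_{n+1}\|^2\le A\sum_{k=1}^2\alpha_{n+k}\big(\|S_{n+k}\|/p+3\omega\|r\|_1\big)^2 .$$
Sum over $n$ and use $\sum_n\alpha_n\le\|\sigma'\|_\infty^2$. ∎

### A.4 Finite Width and Feature Learning

Let $\gamma$ be the initial law of one neuron. For a measurable set $E$, let $n(E)$ count the neurons in $E$. For $\Lambda_0\ge1$, call the neurons *$\Lambda_0$-spread* if, for every fixed $E$ and $s>0$, with probability at least $1-2e^{-s}$,
$$n(E)\le\Lambda_0\big(m\gamma(E)+1+s\big),\qquad m\gamma(E)\le\Lambda_0\big(n(E)+1+s\big).\tag{5}$$

**Lemma A.2.** *Under (2) and either speed limit, the neurons at step $T$ are $\Lambda_0$-spread, with $\Lambda_0=2\exp(C(R^2+R\sqrt{\log m}))$.*

*Proof under limit (i).* Let $q>1$ and $\beta=1-1/q$. For $H\ge0$ and a standard Gaussian $\xi$, a change of measure and Hölder's inequality give
$$\mathbb EH(\xi+u)\le e^{(q-1)\|u\|^2/2}\big(\mathbb EH(\xi)^{1/\beta}\big)^\beta.\tag{6}$$

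Let $h_t(\zeta)$ be the probability that the chain with no updates, started from $\zeta$ at step $t$, lies in $E$ at step $T$. This chain preserves $\gamma$. Let $B_{j,t}=R^2-\sum_{t'<t}\|\Delta_{j,t'}\|^2/\tau_{t'}^2\ge0$, and set
$$M_{j,t}=e^{qB_{j,t}/2}\,h_t(\zeta_{j,t})^\beta,\qquad M'_{j,t}=e^{-qB_{j,t}/2}\,h_t(\zeta_{j,t})^{1/\beta}.$$
By (6) with shift $\Delta_{j,t}/\tau_t$, each $M_j$ is a supermartingale. By (6) with the opposite shift, each $M'_j$ is a submartingale, and it takes values in $[0,1]$.

Given the past and the current updates, the next states of different neurons are independent. Hence $\prod_j(1+M_{j,t})$ and $\prod_j(1-M'_{j,t}/2)$ are supermartingales. At step $T$ we have $M'_{j,T}\le\mathbf 1_E(\zeta_{j,T})\le M_{j,T}$. Independence and Jensen's inequality at step $0$ therefore give
$$\mathbb E\,2^{n(E)}\le\exp\big(me^{qR^2/2}\gamma(E)^\beta\big),\qquad\mathbb E\,2^{-n(E)}\le\exp\big(-\tfrac m2e^{-qR^2/2}\gamma(E)^{1/\beta}\big).$$
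We also have
$$m\gamma(E)^\beta\le m^{1/q}(m\gamma(E)+1),\qquad m\gamma(E)^{1/\beta}\ge m^{-1/(q-1)}(m\gamma(E)-1).$$
Markov's inequality now gives (5) with $\Lambda_0=2e^{qR^2/2}m^{1/(q-1)}$. Take $q=2+\sqrt{\log m}/R$, or let $q\to\infty$ if $R=0$.

*Proof under limit (ii).* If $\sum_{t<T}\tau_t^2\le2$, then limit (i) holds up to step $T$ with $2R^2$ in place of $R^2$. Otherwise choose $t_0$ so that $S=\sum_{t_0\le t<T}\tau_t^2\in[1,2]$.

Let $\zeta^\circ_j$ be the chain with the same initialization and noise but no updates. Since $2R\sqrt{1-\tau^2}+R\tau^2\le2R$, induction gives $\|\zeta_{j,t}-\zeta^\circ_{j,t}\|\le2R$. Restart at step $t_0$ from the independent Gaussians $\zeta^\circ_{j,t_0}$, with updates
$$\Delta_{j,t}+\frac{\tau_t^2}{S}\Big(\prod_{t'=t_0}^t\sqrt{1-\tau_{t'}^2}\Big)(\zeta_{j,t_0}-\zeta^\circ_{j,t_0}).$$
These depend only on the past, lead to the same states at step $T$, and satisfy limit (i) with $18R^2$. ∎

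**Lemma A.3.** *Suppose the neurons are $\Lambda_0$-spread. Let $\Psi$ be a fixed finite set of measurable maps from neuron space to a Euclidean unit ball. Write $\|g\|_m^2=\frac1m\sum_j\|g(\zeta_j)\|^2$ and $\|g\|_\gamma^2=\int\|g\|^2d\gamma$. With probability at least $1-\delta$, every $g$ in the convex hull of $\Psi$ satisfies*
$$\|g\|_m^2\le C\Lambda_0(\|g\|_\gamma^2+\epsilon),\qquad\|g\|_\gamma^2\le C\Lambda_0(\|g\|_m^2+\epsilon),$$
*where $\epsilon=(\log m)^2\log(m|\Psi|/\delta)/m$.*

*Proof.* Let $v$ range over the powers of two in $[1/m,1]$, and put $k_v=\lceil Cv^{-2}\log m\rceil$. There are at most $|\Psi|^{k_v}$ averages $\bar g$ of $k_v$ elements of $\Psi$. By a union bound, with probability at least $1-\delta$, (5) holds for all the sets $\{\|\bar g\|>2v\}$, with
$$s_v=k_v\log|\Psi|+C\log(m/\delta).$$
Work on this event.

Given $g$ and $v$, form $\bar g$ from $k_v$ independent draws from the mixture that defines $g$. Hoeffding's inequality in Hilbert space gives, for each $\zeta$,
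$$\Pr\big(\|\bar g(\zeta)-g(\zeta)\|>v\big)\le2e^{-k_vv^2/8}\le\frac1{4m^2}.$$
So some realization is within $v$ of $g$ at every neuron, and also outside a set of $\gamma$-measure $1/m$. For this realization, (5) yields
$$n(\|g\|>3v)\le\Lambda_0\big(m\gamma(\|g\|>v)+2+s_v\big).$$
The same inequality holds with $n$ and $m\gamma$ exchanged.

Multiply by $v^2/m$ and sum over $v$. For $x\in[0,1]$,
$$\sum_vv^2\mathbf 1_{x>v}\le\tfrac43x^2,\qquad x^2\le36\sum_vv^2\mathbf 1_{x>3v}+36/m^2 .$$
Since $\sum_vv^2(2+s_v)/m\le C\epsilon$, both claims follow. ∎

**Proof of Theorem 4.2.** Under either limit, $\|\zeta_{j,T}-\zeta^\circ_{j,T}\|\le2R$. Under (i), this follows from Cauchy–Schwarz and $\sum_{t<T}\tau_t^2\prod_{t<t'<T}(1-\tau_{t'}^2)\le1$. So with probability at least $1-\delta/3$, every coordinate of every $a_j$ has size at most $b=2R+C\sqrt\ell$.

Let $\bar a$ be $a$ with its coordinates clipped to $[-b,b]$. Scale the residual so that $\|r\|_1=1$, and put
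$$g(w,a)=\sum_i\langle\bar a,r_i\rangle\sigma'(\langle w,z_i\rangle)z_i .$$
By (1), $\|G\|_F=\|g\|_m$ and $\|Ge\|=\|\langle g,e\rangle\|_m$. The function $g$ is a convex combination of the $2K|\mathcal Z|$ maps $\pm\bar a_c\,\sigma'(\langle w,z\rangle)z$, each of norm at most $Cb$.

After rescaling, apply Lemma A.3 to these maps and to their inner products with $e$, each time with failure probability $\delta/3$. Together with Lemma A.1, this gives
$$\begin{aligned}\|G\|_F^2&\le C\Lambda_0\big(\|g\|_\gamma^2+b^2\epsilon\big)\\&\le C\Lambda_0\big(\|\langle g,e\rangle\|_\gamma^2+\omega^2+b^2\epsilon\big)\\&\le C\Lambda_0^2\big(\|Ge\|^2+\omega^2+b^2\epsilon\big).\end{aligned}$$
Finally, $b^2\epsilon\le C(1+R^2)\ell^4\log(2|\mathcal Z|)/m$. ∎

**Proof of Theorem 4.3.** Write $\mathbb E_i$ for the average over the training set, and measure error vectors in $L^2(\mathbb E_i)$. Define the mean-field neuron by
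$$\dot{\bar w}=V_t(\bar w,a):=-a\,\mathbb E_i\big[\bar\varrho_{t,i}\,\sigma'(\langle\bar w,z_i\rangle)z_i\big],\qquad\bar\varrho_{t,i}=\mathbb E\big[a\sigma(\langle\bar w_t,z_i\rangle)\big]-y_i .$$
This is a locally Lipschitz differential equation in $L^2(\gamma)$. Its loss decreases and its initial output is zero. Hence $\|\bar\varrho_t\|\le1$, $\|V_t\|\le C$, and the solution is global.

*Coupling.* Start independent copies $\bar w_j$ from the actual initial neurons, and put $d_t^2=\frac1m\sum_j\|w_j-\bar w_j\|^2$. The actual errors satisfy $\|\varrho_t-\bar\varrho_t\|\le Cd_t+\chi_t$, where the sampling error obeys $\mathbb E\chi_t^2\le C(1+t)^2/m$. Since $\sigma'$ is bounded and Lipschitz, $\dot d_t\le C(d_t+\chi_t)$. Grönwall's inequality gives $\mathbb Ed_t^2\le e^{C(1+t)}/m$.

*Spread.* Let $\nu_t$ be the law of $(\bar w_t,a)$, and put $|w|^2=\mathbb E_i\langle w,z_i\rangle^2$. Along a trajectory, $\log(d\nu_t/d\gamma)$ has derivative $\langle w,V_t\rangle-\operatorname{div}V_t$, which has size at most $C(1+|w|)$. Therefore
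$$|\log(d\nu_t/d\gamma)|\le Ct(1+t+|w|).$$
By Gaussian concentration, $|w|\le C(t+\sqrt{\log m})$ except with probability $1/m$, under both $\gamma$ and $\nu_t$. So on every set, each of these measures is at most $e^{Ct(t+\sqrt{\log m})}$ times the other, plus $1/m$.

The independent copies satisfy $\mathbb E2^{n(E)}\le e^{m\nu_t(E)}$ and $\mathbb E2^{-n(E)}\le e^{-m\nu_t(E)/2}$. They are therefore $Ce^{Ct(t+\sqrt{\log m})}$-spread.

Lemmas A.1 and A.3 now give (3) for the copies, as in the previous proof. Returning to the actual neurons changes $G$ by at most $Cd_t\|r\|_1$ in Frobenius norm. Markov's inequality for $d_t^2$ completes the proof. ∎

### A.5 Training Raises the Rank

**Proof of Theorem 4.4.** Let $JW=(\psi_i^\top Wz_i)_{i\le N}$, and let $\xi\sim N(0,I_N)$ be the initial error. Then
$$NG_t=J^*e^{-tJJ^*/N}\xi .$$

*Step 1: $J$ has order $N$ singular values of constant size.* Let $b_j$ be the last coordinate of $w_j$, and let $\Phi$ be the standard normal distribution function. Put
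$$\bar\psi=m^{-1/2}(a_j\Phi(b_j))_j,\qquad\tilde\psi_i=\psi_i-\bar\psi,\qquad\tilde JW=\big(\tilde\psi_i^\top W(x_i,0)/\sqrt2\big)_i .$$
The difference $J-\tilde J$ depends only on the last column of $W$ and on the first $m$ entries of $\bar\psi^\top W$. So it has rank at most $2m$.

The matrix $H=\tilde J\tilde J^*$ has entries $\frac12\langle\tilde\psi_i,\tilde\psi_k\rangle u_{ik}$. Given the data, $\langle\tilde\psi_i,\tilde\psi_k\rangle$ is an average of $m$ independent terms with bounded variance. For $i=k$, its mean is $\mathbb E[\Phi(b)(1-\Phi(b))]=1/6$. In general its mean has size at most $|u_{ik}|$, because the centered indicators have no constant Hermite term given $b_j$.

For $i\ne k$, this gives
$$\mathbb EH_{ik}^2\le C\,\mathbb E[u_{ik}^4+u_{ik}^2/m]\le C/m^2 .$$
Hence $\mathbb E\|H\|_F^2\le CN$. Also $\operatorname{tr}H/N$ has mean $1/12$ and variance $O(1/m)$, and $m$ is large because $Cm\le m^2$. So with probability at least $0.98$,
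$$\operatorname{tr}H\ge N/13,\qquad\|H\|_F^2\le C_1N .$$

Eigenvalues below $1/52$ contribute at most $N/52$ to the trace, and so do eigenvalues above $52C_1$. At least $cN$ eigenvalues must therefore lie between these values. A perturbation of rank $2m$ changes the number of singular values in an interval by at most $4m$. Since $N\ge Cm$, the same conclusion holds for $JJ^*$.

*Step 2: time $N$.* Given $J$, the matrix $NG_N$ is a centered Gaussian. Its nonzero covariance eigenvalues are $\lambda e^{-2\lambda}\le1$, where $\lambda$ ranges over the positive eigenvalues of $JJ^*$. At least $cN$ of them exceed a positive constant. So $\|NG_N\|_F^2\ge cN$ with probability at least $0.99$.

Adding an independent centered Gaussian matrix turns $NG_N$ into a standard Gaussian matrix. Jensen's inequality then gives $\mathbb E\|NG_N\|_2\le\sqrt m+\sqrt{m+1}$. So $\|NG_N\|_2^2\le Cm$ with probability at least $0.99$. Also $\mathcal L_N\le\mathcal L_0\le1$ with probability at least $0.99$. Both claims at time $N$ follow.

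*Step 3: time $0$.* Let $e$ be the bias direction. Given $J$, we have $\mathbb E\|G_0e\|^2=\frac12\mathbb E\|G_0\|_F^2$. A nonnegative Gaussian quadratic form $Q$ of mean one satisfies $\mathbb Ee^{-sQ}\le(1+2s)^{-1/2}$, and hence $\Pr(Q\le\epsilon)\le2\sqrt\epsilon$. Apply this to $\|G_0e\|^2$, and apply Markov's inequality to $\|G_0\|_F^2$. This gives $\mathrm{sr}(G_0)\le C$ with probability at least $0.98$.

The failure probabilities in the three steps sum to less than $0.1$. ∎
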